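# Identifiability of Deep Normalized Attention by Nested Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Konda's identifiability theorem for deep, unmasked, single-head attention with known positive nonconstant real-analytic normalizers. If the combined value map is nonzero and no score matrix is skew-symmetric, the network's function determines all of these matrices, except for the sign of each score whose normalizer is even. The proof uses inputs with two distinct tokens. A layer acts on such an input by an exact formula, and convexity confines all later layers to the segment between its two outputs. No asymptotic expansion of a layer or of the network is needed. The same argument classifies fibers at the first collapse under a weaker condition than before, and proves the Henry–Marchetti–Kohn conjecture for $C^2$ normalizers with nonzero slope at zero.

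**Contents.** 1. Introduction · 2. Effective parameters and the main theorem · 3. Collapsing layers and nonanalytic normalizers · 4. Related work · A. Identification · B. Extensions

## 1 Introduction

When do two attention networks compute the same function? Their weights need not agree, since one can refactor a query/key product or change basis between two layers. Removing these redundancies leaves the *effective* parameters, namely one score matrix per layer and one combined value map.

Henry, Marchetti, and Kohn conjectured that the function generically determines these parameters when the normalizer is positive and injective [2, Conjecture 3.10]. Konda proved the real-analytic case and described the fibers without assuming injectivity [1, Theorem 1]. Our main contribution is a simpler proof of that result, restated below as Theorem 1. It covers every depth, every token count $n\ge2$, different normalizers in different layers, and arbitrary competing parameters.

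The original proof expands the network around inputs whose tokens all agree, and finds the $i$th score at order $2\cdot3^{i-1}$. To reach that coefficient, it expands one layer to third order, propagates a leading amplitude through the earlier layers, and bounds the orders contributed by the later layers of both networks. We show that identification needs none of these computations.

We also record two consequences of the new argument. Theorem 2 describes the fiber when a layer makes all tokens equal, and Theorem 3 treats nonanalytic normalizers. Neither is used in the proof of Theorem 1.

The argument follows two points on a segment. Each layer replaces them by two points between them. The final output therefore lies in the segment produced by any one layer, whatever the later layers are. If two networks agree, their segments must meet, and shrinking the initial segment turns this intersection into an equation for the scores. All we need to know about the earlier, already identified layers is that they keep the two points distinct.

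## 2 Effective parameters and the main theorem

An input is a sequence $X=(x_1,\dots,x_n)$ of $n\ge2$ tokens in $\mathbb R^d$. Each of the $D\ge1$ layers has a known normalizer $\phi_i$, which near zero is positive, real analytic, and nonconstant. We scale it so that $\phi_i(0)=1$ and put $h_i=\log\phi_i$. Evenness and oddness always refer to germs at zero.

A layer with score $M\in\mathbb R^{d\times d}$, and a network with parameters $\eta=(L,M_1,\dots,M_D)$ and $L\in\mathbb R^{p\times d}$, are the maps

$$
S^\phi_M(X)_a=\frac{\sum_b\phi(x_a^\top Mx_b)\,x_b}{\sum_b\phi(x_a^\top Mx_b)},
\qquad
F_\eta=L\,S^{\phi_D}_{M_D}\circ\cdots\circ S^{\phi_1}_{M_1}.
\tag{1}
$$

The *fiber* of $\eta$ is the set of tuples $\widetilde\eta=(\widetilde L,\widetilde M_1,\dots,\widetilde M_D)$ for which $F_{\widetilde\eta}=F_\eta$ near $X=0$. Write $\operatorname{sym}M=(M+M^\top)/2$.

**Theorem 1 (Effective identifiability; Konda [1]).** *Suppose that $L\ne0$ and $\operatorname{sym}M_i\ne0$ for $i<D$. Suppose also that $\operatorname{sym}M_D\ne0$ or $\phi_D'(0)\ne0$. Then $\widetilde\eta$ lies in the fiber of $\eta$ if and only if $\widetilde L=L$ and, for each $i$,*

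$$
\widetilde M_i=M_i,
\qquad\text{or}\qquad
\widetilde M_i=-M_i\ \text{ and }\ \phi_i\text{ is even}.
\tag{2}
$$

As observed in [1], the hypotheses are also generic in the native weights. A native layer is $X\mapsto V_iS^{\phi_i}_{Q_iK_i^\top}(X)$. With $P_0=I$ and $P_i=V_i\cdots V_1$, the identity $S^\phi_A(PX)=PS^\phi_{P^\top AP}(X)$ gives

$$
L=P_D,\qquad M_i=P_{i-1}^\top Q_iK_i^\top P_{i-1}.
$$

Thus $\|L\|_F^2\prod_i\|\operatorname{sym}M_i\|_F^2$ is a polynomial in the weights. It equals one when every weight matrix has a one in its upper left corner and zeros elsewhere, so its zero set is proper. Since injective normalizers are not even, the analytic case of the conjecture follows.

### 2.1 The argument for softmax

We first illustrate the proof with $\phi_i(s)=e^s$. Throughout, $[x,y]$ is the closed segment joining two points or numbers, in either order.

Consider the input $(x,y,\dots,y)$ with $y-x=\delta z\ne0$. A layer sends the token $u\in\{x,y\}$ to the average of $x$ and $y$ with weights in the ratio

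$$
1:(n-1)\exp(\delta\,u^\top Mz).
\tag{3}
$$

The output again has the form $(x',y',\dots,y')$, and $x'\ne y'$ whenever $z^\top Mz\ne0$.

Now let $\widetilde\eta$ lie in the fiber of $\eta$. Constant inputs give $\widetilde L=L$. Suppose the first $i-1$ layers agree, and call the next scores $M$ and $N$. Choose $z$ with $Lz\ne0$ and $z^\top M_jz\ne0$ for $j<i$. Feed both networks $(m,m+\varepsilon z,\dots,m+\varepsilon z)$, with $m$ and $\varepsilon>0$ small.

Layer $i$ then receives two distinct points $x,y\in[m,m+\varepsilon z]$. Later layers only average, so each network stays in the segment $[x',y']$ produced by its own $i$th layer. The outputs agree and $L$ is injective on $[x,y]$, so these two segments meet. By (3),

$$
[x^\top Mz,\;y^\top Mz]\ \cap\ [x^\top Nz,\;y^\top Nz]\ne\varnothing.
\tag{4}
$$

Letting $\varepsilon\to0$ gives $m^\top Mz=m^\top Nz$. This holds on a nonempty open set of pairs $(m,z)$, so $M=N$. Induction proves the softmax case.

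For a general normalizer, two things change. A suitable segment is supplied by Proposition A.1, and the limit $m^\top Mz$ becomes $h'(m^\top Mm)\,m^\top Mz$, which is handled by Proposition A.2. Appendix A gives the complete proof of Theorem 1, starting from definition (1).

## 3 Collapsing layers and nonanalytic normalizers

A layer *collapses* if its output tokens are all equal for every input near zero. Later layers fix such an output, so their scores cannot be recovered. Under the following conditions, nothing else is lost.

**Theorem 2 (Fibers at the first collapse).** *Suppose $\phi_i'(0)\ne0$ for all $i$, and that either $n=2$ or no $h_i$ is odd. Then layer $i$ collapses exactly when $M_i=0$, or when $M_i$ is skew-symmetric and $h_i$ is odd.*

*Let $s$ be the first collapsing layer, with $s=D$ if there is none. For $L\ne0$, the fiber of $\eta$ consists of all tuples with $\widetilde L=L$ and $\widetilde M_i=M_i$ for $i\le s$. For $L=0$, it consists of all tuples with $\widetilde L=0$.*

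This contains [1, Theorem 2], which for $n\ge3$ assumes $h_i''(0)\ne0$. The normalizer $\exp(s+s^4)$, for example, satisfies our condition but has $h''(0)=0$.

Since we never expand the network, the smoothness required does not grow with the depth.

**Theorem 3 (Twice differentiable normalizers).** *In place of analyticity, assume that each $\phi_i$ is positive and $C^2$ near zero, with $\phi_i'(0)\ne0$. If $L\ne0$ and $\operatorname{sym}M_i\ne0$ for $i<D$, then the fiber of $\eta$ is $\{\eta\}$.*

With the genericity statement in Section 2, this proves the Henry–Marchetti–Kohn conjecture for these normalizers. Both theorems are proved in Appendix B.

## 4 Related work

Henry, Marchetti, and Kohn [2] introduce the effective parameters and prove their conjecture for one layer. To our knowledge, Konda [1] gives the only earlier proof of Theorem 1 for general analytic normalizers. From that proof we keep the recovery of $L$ from constant inputs, the induction over layers, and the use of nearly equal collinear tokens. The function $H_M$ in Appendix A is Konda's mean signature, and the idea of evaluating it at $z=m$ is also from [1]. The remaining steps are replaced as follows.

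| Step | Proof in [1, Appendix A] | Present proof |
|---|---|---|
| One layer | Third-order expansion with remainders | Exact formula (A.2) |
| Earlier layers | A second signature and a cubic recursion for the leading amplitude | Two points stay distinct |
| Later layers | Order bounds, telescoping, and extraction of the coefficient of $\varepsilon^{2\cdot3^{i-1}}$ | Convexity |
| Signs | Roots of unity, two branches, and a separate evenness argument | One comparison of coefficients |

Amarel et al. announced a Lean-verified proof of the softmax case, together with a Borel normalizer for which identification fails. We know this work only through the account in [3, Section 2], and cannot compare its proof with ours.

Inputs with two distinct tokens have been used before for softmax. Bhattamishra, Shah, Hahn, and Kanade [4] recover one layer by inverting the logistic function on two-token queries, and our coordinate on a segment is this inversion. Ông and Bökman identify one multi-head layer from inputs $(x,y,\dots,y)$, as described in [5, Section 2]. Chen and Wang [5] identify looped softmax networks with $n\ge3$, and also use the fact that later layers average nearly equal tokens. Their probes tend to infinity and rely on the invariance of softmax under a common shift of the scores. They remove successive layers by an open-image assumption and analytic continuation.

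Our argument does not give the sharp Taylor orders or the Jacobian spectrum of [1], which are statements about the expansion that we avoid. It also cannot pass through a skew-symmetric softmax layer, since such a layer merges collinear tokens. We do not know whether the conjecture holds for every continuous injective normalizer.

## References

[1] P. V. Konda. Identifiability and Observability of Deep Normalized Attention. arXiv:2610.09620, 2026.

[2] N. W. Henry, G. L. Marchetti, and K. Kohn. Geometry of Lightning Self-Attention: Identifiability and Dimension. *ICLR*, 2025. arXiv:2408.17221.

[3] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

[4] S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably Learning Attention with Queries. *ICML*, 2026. arXiv:2601.16873.

[5] Y. Chen and J. Wang. Equivariance and Minimum Head Counts in Looped Self-Attention. arXiv:2612.43344, 2026.

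[6] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

## Appendix A. Identification

Fix $\widetilde\eta$ in the fiber of $\eta$. Choose an open interval centered at zero on which every $h_i$ equals its Taylor series. Let $B\subset\mathbb R^d$ be an open ball about zero, so small that all scores $u^\top M_iv$ and $u^\top\widetilde M_iv$ with $u,v\in B$ lie in this interval. On $B^n$ the attention weights are positive and sum to one. Hence

$$
\text{a stack of layers keeps every token in the convex hull of its input tokens.}
\tag{A.1}
$$

In particular, tokens never leave $B$. After shrinking $B$, the two networks agree on $B^n$. We omit the index on $\phi$ and $h$ when discussing a single layer.

### A.1 One layer on two distinct tokens

For distinct $x,y\in B$, parametrize the open segment from $x$ to $y$ by the monotone bijection

$$
\gamma(\lambda)=\frac{x+(n-1)e^\lambda y}{1+(n-1)e^\lambda},
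\qquad\lambda\in\mathbb R.
$$

By (1), a layer sends $(x,y,\dots,y)$ to $(x',y',\dots,y')$, where

$$
x'=\gamma(\lambda_M(x)),\qquad
y'=\gamma(\lambda_M(y)),\qquad
\lambda_M(u)=h(u^\top My)-h(u^\top Mx).
\tag{A.2}
$$

Thus $x'\ne y'$ exactly when the *gap* $\lambda_M(y)-\lambda_M(x)$ is nonzero. The gap is the analytic function on $B\times B$ given by

$$
G_M(x,y)=h(x^\top Mx)+h(y^\top My)-h(x^\top My)-h(y^\top Mx).
$$

We have $G_M(0,y)=h(y^\top My)$. If $\operatorname{sym}M\ne0$, the values $y^\top My$ fill an interval of positive length, on which the nonconstant analytic function $h$ cannot vanish identically. Therefore

$$
\operatorname{sym}M\ne0\quad\Longrightarrow\quad G_M\not\equiv0.
\tag{A.3}
$$

### A.2 Choosing a segment

**Proposition A.1 (Segments without zeros).** *Let $f\not\equiv0$ be analytic on $B\times B$. There is a nonempty open set $\Omega\subset B\times\mathbb R^d$ such that, for each $(m,z)\in\Omega$ and all sufficiently small $\varepsilon>0$,*

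$$
f(m+az,\,m+bz)\ne0
\qquad\text{for all distinct }a,b\in[0,\varepsilon].
\tag{A.4}
$$

*Proof.* The Taylor series of $f(x,x+w)$ at zero is nonzero, and remains so after substituting $w=\delta z$. Factor out the largest power of $\delta$:

$$
f(x,x+\delta z)=\delta^r\,U(x,z,\delta),
$$

where $U$ is analytic near the origin and $U(x,z,0)\not\equiv0$. Let $\Omega$ be the set of $(m,z)$ in a small open ball about the origin for which $U(m,z,0)\ne0$. For such a pair,

$$
f(m+az,m+bz)=(b-a)^r\,U(m+az,z,b-a),
$$

and the last factor is nonzero for small $a,b$ by continuity. $\square$

### A.3 From the signature to the score

Put $H_M(m,z)=h'(m^\top Mm)\,m^\top Mz$.

**Proposition A.2 (Recovery of one score).** *Let $M=M_i$, $N=\widetilde M_i$, and $h=h_i$. Suppose $H_M=H_N$ on a nonempty open subset of $B\times\mathbb R^d$, and that $h'(0)\ne0$ or $\operatorname{sym}M\ne0$. Then either $N=M$, or $N=-M$ and $\phi_i$ is even.*

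*Proof.* By analyticity, $H_M=H_N$ on all of $B\times\mathbb R^d$. Write $h(s)=\sum_{k\ge1}c_ks^k$ and $q_M=m^\top Mm$. The terms of degree $2k-1$ in $m$ give the polynomial identity

$$
q_M^{k-1}\,m^\top Mz=q_N^{k-1}\,m^\top Nz
\qquad\text{whenever }c_k\ne0.
\tag{A.5}
$$

If $c_1\ne0$, this says that $M=N$.

Otherwise $q_M\not\equiv0$. Setting $z=m$ gives $q_M^k=q_N^k$ whenever $c_k\ne0$, and at least one such $k$ exists. Hence $|q_M|=|q_N|$ pointwise, so the polynomial $(q_N-q_M)(q_N+q_M)$ is zero. Thus $q_N=\sigma q_M$ for one sign $\sigma$, and $\sigma^k=1$ whenever $c_k\ne0$. Canceling $q_M^{k-1}$ in (A.5) gives $M=\sigma^{k-1}N=\sigma N$. If $\sigma=-1$, only even powers occur in $h$, so $\phi_i$ is even. $\square$

### A.4 Nested segments and proof of Theorem 1

By (A.1), $F_\eta(m,\dots,m)=(Lm,\dots,Lm)$, and likewise for $\widetilde\eta$. Hence $\widetilde L=L$.

Suppose inductively that the first $i-1$ layer maps of the two networks agree, and put $M=M_i$, $N=\widetilde M_i$, and $h=h_i$. Let $G_j$ be the gap of layer $j$, and set

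$$
f(x,y)=\|L(y-x)\|^2\prod_{j<i}G_j(x,y).
\tag{A.6}
$$

By $L\ne0$ and (A.3), each factor is a nonzero analytic function, so $f\not\equiv0$. Take $\Omega$ from Proposition A.1 and fix $(m,z)\in\Omega$. For small $\varepsilon>0$, feed both networks the input $(m,m+\varepsilon z,\dots,m+\varepsilon z)$.

*Earlier layers.* By (A.4), we have $Lz\ne0$, and each of the first $i-1$ layers sends two distinct points of $[m,m+\varepsilon z]$ to two distinct points of that segment. So layer $i$ of both networks receives the same input $(x,y,\dots,y)$, with

$$
x,y\in[m,m+\varepsilon z],\qquad y-x=\delta z,\qquad\delta\ne0.
$$

Define $\gamma$, $\lambda_M$, and $\lambda_N$ using this pair $x,y$.

*Later layers.* Consider the first token of each network just before $L$ is applied. By (A.1) and (A.2), these tokens are $\gamma(\lambda)$ and $\gamma(\widetilde\lambda)$ for some

$$
\lambda\in[\lambda_M(x),\lambda_M(y)],
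\qquad
\widetilde\lambda\in[\lambda_N(x),\lambda_N(y)].
$$

They have the same image under $L$, and $Lx\ne Ly$. Hence $\lambda=\widetilde\lambda$.

*Shrinking the segment.* For $u\in\{x,y\}$, the mean value theorem gives $v\in[x,y]$ with

$$
\frac{\lambda_M(u)}{\delta}=h'(u^\top Mv)\,u^\top Mz.
$$

As $\varepsilon\to0$, both $u$ and $v$ tend to $m$, so this quotient tends to $H_M(m,z)$ for both choices of $u$. The same holds with $N$ in place of $M$. By squeezing,

$$
H_M(m,z)=\lim_{\varepsilon\to0}\frac{\lambda}{\delta}=H_N(m,z).
\tag{A.7}
$$

This holds throughout $\Omega$. Since $\operatorname{sym}M_i\ne0$ or $h_i'(0)=\phi_i'(0)\ne0$, Proposition A.2 gives (2) for layer $i$. In either case of (2), the two layers have the same attention weights, so their maps agree and the induction continues.

Conversely, if $\widetilde L=L$ and (2) holds for every $i$, then all layer maps agree near zero, and so do the networks. This proves Theorem 1. $\square$

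## Appendix B. Extensions

### B.1 Proof of Theorem 2

By (A.3), the gap can vanish identically only if $M$ is skew-symmetric. In that case

$$
G_M(x,y)=-h(b)-h(-b),\qquad b=x^\top My,
$$

and $b$ fills a neighborhood of zero unless $M=0$. So $G_M\equiv0$ exactly when $M=0$, or when $M$ is skew-symmetric and $h$ is odd.

In the first case the layer averages uniformly, and therefore collapses. In the second case our hypothesis forces $n=2$, so every input is a pair and the layer collapses by (A.2). If instead $G_M\not\equiv0$, the gap is nonzero at pairs arbitrarily close to zero, and the layer does not collapse. This proves the first assertion.

Constant inputs always give $\widetilde L=L$, which settles the case $L=0$. Suppose $L\ne0$. Step $i$ of the induction in Section A.4 needs only that $G_j\not\equiv0$ for $j<i$ and that Proposition A.2 applies. Both hold for $i\le s$. No $\phi_i$ is even, so $\widetilde M_i=M_i$ for $i\le s$. Conversely, any layers after the $s$th receive equal tokens and fix them, so their scores are free. $\square$

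### B.2 Proof of Theorem 3

Choose $B$ as in Appendix A, now using an interval on which every $h_i$ is $C^2$. Statements (A.1) and (A.2) remain valid, and the derivation of (A.7) from (A.4) uses only the continuity of $h'$. Again $\widetilde L=L$. Suppose the first $i-1$ layers agree, and put $M=M_i$ and $N=\widetilde M_i$.

Fix $z$ with $Lz\ne0$ and $z^\top M_jz\ne0$ for $j<i$. Such vectors form a nonempty open set. We verify (A.4) by the mixed-derivative criterion familiar from total positivity [6]. With $u=m+sz$ and $v=m+tz$, the fundamental theorem of calculus gives

$$
G_j(m+az,m+bz)=\int_a^b\!\!\int_a^b\partial_s\partial_t\,h_j(u^\top M_jv)\,ds\,dt.
$$

The integrand is

$$
h_j'(u^\top M_jv)\,z^\top M_jz+h_j''(u^\top M_jv)\,(z^\top M_jv)(u^\top M_jz).
$$

It is continuous and equals $h_j'(0)\,z^\top M_jz\ne0$ at $u=v=0$. The integral is therefore nonzero for all small $m$ and all small $a\ne b$. Thus (A.4) holds for the function (A.6), and (A.7) gives $H_M(m,z)=H_N(m,z)$ for all small $m$.

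Replace $m$ by $\tau m$, divide by $\tau h_i'(0)$, and let $\tau\to0$. This gives $m^\top Mz=m^\top Nz$ for every $m$. Since $z$ ranges over a nonempty open set, $M=N$. Induction on $i$ completes the proof. $\square$
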